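\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Bias Reduction for Sharpened Derivative Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data sharpening lowers the bias of a smoother by adjusting its input. Chang and
Braun showed that, for a symmetric kernel and suitable coefficients, $l$
sharpening steps give the local linear derivative estimator a bias of order
$O(h^{2l+2})$. This paper gives a shorter proof of their theorem. We choose all
the coefficients at once, so that the estimator is exact for the single monomial
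$t^{2l+2}$. Differentiating that identity gives exactness for every polynomial
of degree at most $2l+2$, and one application of Taylor's theorem finishes the
proof. The argument needs no infinite series and no induction on the bias order,
and it never differentiates a remainder. For the Gaussian kernel, a telescoping
sum shows that every coefficient equals $1$.
\end{abstract}

\section{Introduction}

The slope of a local linear fit is a standard estimator of the derivative of a
regression function. With bandwidth $h$, its interior bias is $O(h^2)$
\citep{fan}. Data sharpening, introduced for regression by \citet{choi}, reduces
smoothing bias by perturbing the data before they are smoothed. A closely
related idea is to smooth the residuals and add the result to the fit, which
\citet{tukey} called twicing. Its iterated form is $L_2$ boosting
\citep{buhlmann}, studied for kernel regression by \citet{dimarzio} and
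\citet{park}. \citet{chen} developed iterated sharpening for local constant and
local linear estimation of the mean function.

Recently, \citet{chang} extended iterated sharpening to the first derivative,
where the successive corrections need coefficients that depend on the kernel.
Their main result, Theorem~3.4, states that suitable coefficients give a bias of
order $O(h^{2l+2})$ after $l$ steps. Theirs is the only earlier proof known to
us. It starts from formal infinite expansions of two smoothing operators. A
first lemma finds the leading term of each iterated residual by induction, a
second finds the leading term of its smoothed derivative, and a third describes
the whole bias expansion. A further induction then cancels the bias terms one at
a time. The first two lemmas differentiate remainder terms, so derivatives of
those remainders must also be controlled.

This paper replaces these steps by a count of degrees. The corrections to the
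estimated derivative of $t^{2l+2}$ are odd polynomials of degrees
$2l-1,\dots,3,1$. They therefore form a basis of the space that contains the
error, and the coordinates of the error are the sharpening coefficients. The
regression function enters only afterwards, through one Taylor remainder.

The ingredients are classical. Deducing a bias bound from exactness on
polynomials is the usual method for kernel and local polynomial estimators
\citep[Chapter~1]{tsybakov}. Expanding a shift-invariant operator in powers of
an operator that lowers degree is a basic idea of the finite operator calculus
of \citet{rota}. Our contribution is to reduce the sharpening theorem to one
monomial, and no result from the works above is assumed.

\section{Background}

\subsection{The Sharpened Derivative Estimator}

Let $K$ be a symmetric kernel, not necessarily nonnegative, with absolutely
convergent moments $\mu_j=\int u^jK(u)\,du$ and $\mu_0=1$. The odd moments are
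zero. Following \citet{chang}, we represent the expected local linear estimates
of $g$ and $g'$ at an interior point by the equivalent-kernel operators
\begin{equation}\label{eq:ops}
L_0[g](x)=\int K(u)\,g(x+hu)\,du,
\qquad
L_1[g](x)=\frac{1}{\mu_2h}\int uK(u)\,g(x+hu)\,du .
\end{equation}
Here $\mu_2\neq0$. This is their hypothesis $a_1\ne0$, since $a_1=\mu_2/2$.
With $R=I-L_0$, their recursion $g_0=g$, $g_l=g_{l-1}+\alpha_lR^lg$ gives
\begin{equation}\label{eq:gl}
g_l=g+\sum_{j=1}^l\alpha_jR^jg .
\end{equation}
The bias to be bounded is $L_1[g_l](x)-g'(x)$.

\subsection{Regularity Conditions}\label{sec:reg}

\citet{chang} take $g$ to be sufficiently smooth near $x$. We show that $2l+3$
continuous derivatives near $x$ suffice.

If $K$ has unbounded support, some restriction on $g$ far from $x$ is needed for
\eqref{eq:ops} to be defined. We take $g$ to be measurable and bounded in
absolute value by a polynomial. This is no restriction when $K$ has compact
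support, because for small $h$ we may set $g$ to zero outside a neighborhood of
$x$ without changing the bias. Section~\ref{sec:weak} shows that the same proof
allows faster growth and fewer moments.

\section{Iterated Data Sharpening from a Single Monomial}

We first prove the theorem for a general kernel. The Gaussian kernel and the
weaker regularity conditions are treated afterwards.

\subsection{General framework}

Write $\bar L_0$, $\bar L_1$ and $\bar R$ for the operators with $h=1$. The
sharpened derivative operator at this bandwidth is
\[
T:=\bar L_1+\sum_{j=1}^l\alpha_j\bar L_1\bar R^j .
\]
We need one lemma.

\begin{lemma}\label{lem:exact}
There are constants $\alpha_1,\dots,\alpha_l$ such that $Tq=q'$ for every
polynomial $q$ of degree at most $2l+2$.
\end{lemma}

\begin{proof}
Expanding $(t+u)^n$ in \eqref{eq:ops} gives the finite sums
\[
\bar R\,t^n=-\binom n2\mu_2\,t^{n-2}-\binom n4\mu_4\,t^{n-4}-\cdots,
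\qquad
\bar L_1t^n=n\,t^{n-1}+\binom n3\frac{\mu_4}{\mu_2}\,t^{n-3}+\cdots .
\]
Let $p(t)=t^{2l+2}$. Since $\mu_2\ne0$, the polynomials
$\bar L_1\bar Rp,\dots,\bar L_1\bar R^lp$ are odd and have degrees exactly
$2l-1,2l-3,\dots,1$. Hence they are a basis of the odd polynomials of degree at
most $2l-1$. The polynomial $p'-\bar L_1p$ lies in this space, so there are
unique constants with
\begin{equation}\label{eq:alpha}
p'-\bar L_1p=\sum_{j=1}^l\alpha_j\,\bar L_1\bar R^jp,
\qquad\text{that is,}\qquad Tp=p' .
\end{equation}
On polynomials, $\bar L_0$ and $\bar L_1$ commute with $d/dt$, by
differentiation under the integral sign, and so does $T$. Therefore
$Tp^{(k)}=p^{(k+1)}$ for all $k\ge0$. The polynomials $p^{(k)}$ span all
polynomials of degree at most $2l+2$.
\end{proof}

The main result now follows from Taylor's theorem.

\begin{theorem}[Chang and Braun]\label{thm:main}
Suppose $\mu_2\ne0$, and let $l\ge1$. There are constants
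$\alpha_1,\dots,\alpha_l$, independent of $g$, $x$ and $h$, such that for every
$g$ as in Section~\ref{sec:reg},
\[
L_1[g_l](x)-g'(x)=O(h^{2l+2})\qquad\text{as }h\to0 .
\]
\end{theorem}

\begin{proof}
Take the constants of Lemma~\ref{lem:exact}, and put $f(t)=g(x+ht)$. By
\eqref{eq:ops}, this change of variable turns $L_0$ into $\bar L_0$ and $hL_1$
into $\bar L_1$. Thus $hL_1[g_l](x)=Tf(0)$.

Write $f=q+r$, where $q$ is the Taylor polynomial of $f$ at $0$ of degree
$2l+2$. There are constants $C,N\ge0$ such that, for all $t$ and $0<h\le1$,
\begin{equation}\label{eq:rem}
|r(t)|\le C|ht|^{2l+3}(1+|ht|)^N\le Ch^{2l+3}(1+|t|)^{N+2l+3}.
\end{equation}
The first inequality holds by Taylor's theorem for $g$ when $|ht|$ is small, and
by the growth bound otherwise. Since $1+|t+u|\le(1+|t|)(1+|u|)$ and $K$ has
finite absolute moments, applying $\bar L_0$ or $\bar L_1$ changes the last
bound only by a constant factor. Hence $Tr(0)=O(h^{2l+3})$, and
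Lemma~\ref{lem:exact} gives
\[
hL_1[g_l](x)=q'(0)+Tr(0)=hg'(x)+O(h^{2l+3}).
\]
Dividing by $h$ completes the proof.
\end{proof}

A single sequence $\alpha_1,\alpha_2,\dots$ serves for all sharpening orders.
Indeed, the coefficients chosen for order $l+1$ also give exactness on
$p=t^{2l+2}$. Their extra term $\alpha_{l+1}\bar L_1\bar R^{l+1}p$ is zero,
because $\bar R^{l+1}p$ is constant. So the first $l$ of them are the unique
solution of \eqref{eq:alpha}.

\begin{example}[The first sharpening coefficient]
For $l=1$ we have $p=t^4$ and $\bar Rp=-6\mu_2t^2-\mu_4$. Equation
\eqref{eq:alpha} reads
\[
-\frac{4\mu_4}{\mu_2}\,t=-12\,\alpha_1\mu_2\,t,
\]
so $\alpha_1=\mu_4/(3\mu_2^2)$, the value found by \citet{chang}.
Appendix~\ref{app:formula} solves \eqref{eq:alpha} for every $l$.
\end{example}

\subsection{The Gaussian kernel case}

For the Gaussian kernel, \citet[Proposition~3.6]{chang} identify the
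coefficients by an induction on multiple series and a binomial identity. The
telescoping sum familiar from $L_2$ boosting \citep{buhlmann} gives them
directly.

\begin{proposition}\label{prop:gauss}
For the standard Gaussian kernel, $\alpha_j=1$ for all $j\ge1$, and
\begin{equation}\label{eq:gauss}
L_1[g_l](x)=g'(x)-(R^{l+1}g)'(x).
\end{equation}
\end{proposition}

\begin{proof}
Here $\mu_2=1$ and $K'(u)=-uK(u)$. For $\phi$ of polynomial growth,
differentiating $L_0[\phi](x)=h^{-1}\int K((y-x)/h)\,\phi(y)\,dy$ in $x$
therefore gives $L_1\phi=(L_0\phi)'$. Since $L_0=I-R$,
\[
L_1\sum_{j=0}^lR^jg
=\Bigl((I-R)\sum_{j=0}^lR^jg\Bigr)'
=(g-R^{l+1}g)' .
\]
For $h=1$ and $g=p$, the right side is $p'$, because $\bar R^{l+1}p$ is
constant. Thus $\alpha_1=\dots=\alpha_l=1$ is the solution of \eqref{eq:alpha},
and the display is \eqref{eq:gauss}.
\end{proof}

Their multiple series is the formal expansion of \eqref{eq:gauss}, obtained by
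replacing each factor $R$ by $-\sum_{k\ge1}h^{2k}D^{2k}/(2^kk!)$, where $D$
denotes differentiation.

\subsection{Implications for the regularity conditions}\label{sec:weak}

The conditions on $g$ were used only to obtain $Tr(0)=O(h^{2l+3})$. Now $T$ is a
fixed linear combination of the operators $\bar L_1\bar L_0^j$, $0\le j\le l$.
So Theorem~\ref{thm:main} holds, with the same proof, whenever
$|r(t)|\le h^{2l+3}w(t)$ for $0<h\le h_0$, where $w$ does not depend on $h$ and
\begin{equation}\label{eq:dom}
\int_{\mathbb R^{j+1}}|u_0|\,w(u_0+\dots+u_j)\prod_{i=0}^j|K(u_i)|\,
du_0\cdots du_j<\infty,\qquad 0\le j\le l .
\end{equation}
We note three cases.

First, if $g$ is bounded, we may take $w(t)=C|t|^{2l+3}$. Then $K$ needs finite
absolute moments only up to order $2l+4$.

Second, if $K$ is Gaussian, the growth condition can be relaxed to
$|g(y)|\le Ce^{cy^2}$ for any $c>0$. Take
$w(t)=C'|t|^{2l+3}e^{2ch_0^2t^2}$ with $4c(l+1)h_0^2<1$. Then \eqref{eq:dom}
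follows from $(u_0+\dots+u_j)^2\le(l+1)\sum_iu_i^2$.

Third, suppose that $g$ equals its Taylor series, and that the term-by-term
integrals of this series in $L_1L_0^jg(x)$, $0\le j\le l$, converge absolutely
at some bandwidth $h_0$. This is the natural condition for reading the
expansions of \citet{chang} as convergent series. It is exactly \eqref{eq:dom}
for $w(t)=h_0^{-2l-3}\sum_{k\ge0}|g^{(k)}(x)|\,|h_0t|^k/k!$, and this $w$
satisfies $|r|\le h^{2l+3}w$ for $h\le h_0$.

\section{Conclusion and Future Directions}

The bias order $O(h^{2l+2})$ follows from exactness on one monomial, and that
exactness follows from a count of degrees. The proof covers general symmetric
kernels and all sharpening orders, and it states how much smoothness is used.

Like the original theorem, the result concerns the interior operators
\eqref{eq:ops}. It does not bound the error made in replacing a finite design by
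these integrals. Near a boundary, or for an irregular design, the smoother need
not commute with differentiation, and a further argument would be required.

\appendix
\section{Additional Proofs}

\subsection{A formula for the sharpening coefficients}\label{app:formula}

This appendix is not needed for the results above. \citet{chang} give
$\alpha_1,\alpha_2,\alpha_3$ explicitly and obtain later coefficients by
recursion. The residue argument commonly used to prove Lagrange inversion
\citep[Section~5.4]{stanley} gives one formula for all of them. Put
$a_k=\mu_{2k}/(2k)!$, and let $[s^l]$ denote the coefficient of $s^l$.

\begin{proposition}
For every $l\ge1$,
\[
\alpha_l=(-1)^l\,a_1\,[s^l]\,\bigl(a_1+a_2s+\dots+a_{l+1}s^l\bigr)^{-l-1}.
\]
\end{proposition}

\begin{proof}
Let $\rho(s)=\sum_{k\ge1}a_ks^k$, a formal power series. On polynomials, the
sums in the proof of Lemma~\ref{lem:exact} say that $\bar R=-\rho(D^2)$ and
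$\bar L_1=D\rho'(D^2)/a_1$. The derivatives $p',p''',\dots,p^{(2l+1)}$ are
linearly independent, and the later odd derivatives vanish. With $\alpha_0=1$,
the equation $Tp=p'$ therefore gives
\[
\sum_{j=0}^l(-1)^j\alpha_j\,\rho(s)^j\rho'(s)=a_1+s^{l+1}E(s)
\]
for some power series $E$. Divide by $\rho^{l+1}$ and take the coefficient of
$s^{-1}$. The terms with $j<l$ contribute nothing, since they are derivatives of
Laurent series. The term with $j=l$ contributes $(-1)^l\alpha_l$, since $\rho$
has a simple zero at $0$. Finally, $s^{l+1}E/\rho^{l+1}$ is a power series.
Hence
\[
(-1)^l\alpha_l=a_1[s^{-1}]\,\rho(s)^{-l-1}=a_1[s^l]\,(\rho(s)/s)^{-l-1},
\]
and the last coefficient involves only $a_1,\dots,a_{l+1}$.
\end{proof}

For example, $l=2$ gives
\[
\alpha_2=\frac{6a_2^2-3a_1a_3}{a_1^4}=\frac{5\mu_4^2-\mu_2\mu_6}{30\mu_2^4},
\]
in agreement with equation~(6) of \citet{chang}.

\end{document}
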